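\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,natbib}

\newcommand{\RL}{{\mathbb R}}
\newcommand{\IND}{{\mathbb I}}
\newcommand{\VAR}{\mbox{\rm Var}}
\newcommand{\clV}{{\cal V}}
\newcommand{\clA}{{\cal A}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\def\qed{\hfill$\Box$\par\medbreak}

\begin{document}

\title{Limits of Variance Reduction for MCMC\\ on Log-Concave Targets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A worst-case limit is established on what control variates, or any other
variance reduction technique based on local information, can achieve for
smooth, strongly log-concave targets. Suppose the target has dimension $d$ and
condition number $\kappa\geq2$, the required accuracy $\eps$ is small, and
$d\geq C\log(d/\eps)$. We show that, up to powers of $\log(d/\eps)$,
estimating the mean of one co-ordinate takes at least
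$\min\{d,\sqrt\kappa\}/\eps^2$ evaluations of the log-density and its
derivatives. Estimating the mean vector or the normalizing constant takes $d$
times as many. Hence the cost of ill-conditioning multiplies the Monte Carlo
cost $\eps^{-2}$, and no training stage of length polynomial in $d$ and
$\kappa$ can remove it. For normalizing constants, this improves the lower
bound of Ge, Lee and Lu by the factor $\min\{d,\sqrt\kappa\}$, up to
logarithms. For the mean of a linear function, in dimension polynomial in
$\kappa$ and $\log(1/\eps)$, the bound $\sqrt\kappa/\eps^2$ persists, up to
logarithms, when each query also returns all single-co-ordinate full
conditionals. This covers the corresponding Gibbs sampler with arbitrary
control variates of the form $G-PG$. The proofs rest on a family of targets,
built from random polytopes, for which an exact gradient is essentially no
more informative than a very noisy one.
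\end{abstract}

\section{Introduction}
\label{s:intro}

The cost of a Markov chain Monte Carlo (MCMC) computation is usually the
product of two factors. One is the work needed to obtain a roughly independent
draw from the target distribution $\pi$, and it grows as $\pi$ becomes badly
conditioned. The other is the number of such draws, which is of order
$\eps^{-2}$ for an answer of accuracy $\eps$. An ideal variance reduction
method would turn this product into a sum. The geometry of the target would be
learned once, and it would play no further part in the cost of accuracy.

This work shows that, on the standard class of smooth and strongly log-concave
targets, no method based on local information can do this.

There are good reasons why one might have hoped otherwise. If a chain has
transition kernel $P$, then every function of the form $G-PG$ has zero mean
under $\pi$ and can serve as a control variate \citep{henderson}. When $G$
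solves the Poisson equation for the function of interest, the estimation
variance vanishes. \citet{DK} proved that, for the random-scan Gibbs sampler
on a Gaussian target, the Poisson equation for a co-ordinate has a linear
solution, whose coefficients can be estimated from the MCMC output. Their
estimator then has zero asymptotic variance, however badly conditioned the
target may be. They also reported large gains on non-Gaussian posteriors, and
they asked how far the methodology can be extended.

Much subsequent work has pursued this question. Approximate solutions of the
Poisson equation for Metropolis-Hastings samplers are constructed by
\citet{MV} and \citet{ADT}. \citet{TALD} design samplers for which the
Gaussian solution is explicit, and \citet{LTD} carry such solutions to other
targets through a learned change of variables. Control variates based on the
gradient of the log-density are developed by \citet{AC}, \citet{MSI} and
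\citet{OGC}. In most of these methods a control variate or a transformation is
fitted, and the effort is repaid over the length of the run. A limit that
applies to all of them must therefore allow an arbitrary sampler, an arbitrary
estimator, and a long period of training.

\subsection{Outline of the main result}

Section~\ref{s:setting} introduces the setting. The target has density
proportional to $e^{-V}$ on $\RL^d$, where $V$ is $1$-strongly convex, has a
$\kappa$-Lipschitz gradient, and has a known minimizer. An algorithm chooses
points adaptively, and at each of them it is told everything that depends on
$V$ locally: the value, the gradient, and any higher derivatives that exist.
Only these queries are counted, and all other computation is free. Our
{\em main result}, Theorem~1, can be summarized as follows.

\begin{quote}
{\em The basic lower bound.} Let $\kappa\geq2$, let $\eps$ be small, and
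suppose $d\geq C\log(d/\eps)$. Write $D=\min\{d,\sqrt\kappa\}$. In the worst
case, and up to powers of $\log(d/\eps)$, accuracy $\eps$ requires $D/\eps^2$
queries for the mean of one co-ordinate. It requires $dD/\eps^2$ queries for
the mean vector, and also for the logarithm of the normalizing constant.
\end{quote}

The bound holds for $\eps$ as small as $e^{-cd}$. It therefore applies to runs
far longer than any polynomial in $d$, by which time a preconditioner or a
control variate of fixed polynomial degree could have been learned.

The idea of the proof is simple. Suppose $d$ is about $\sqrt\kappa$. Draw many
random vectors $a$ from $N(\mu,I)$, where the small vector $\mu$ is unknown,
and consider a smoothed version of
\begin{equation}
V(x)=\tfrac12|x|^2+b\,\max_a\,\ip{a}{x},
\label{eq:idea}
\end{equation}
with $b$ slightly smaller than $\sqrt d$. Since $\mu$ is common to all the
vectors, it adds the linear term $b\ip{\mu}{x}$ to $V$, and this moves the
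mean of $\pi$ by about $-b\mu$. A query, on the other hand, only sees the
vectors that nearly attain the maximum. We show that on average a bounded
number of these are new, whatever the algorithm does. After $n$ queries a
co-ordinate of $\mu$ is thus known only to within about $1/\sqrt n$, and the
corresponding co-ordinate of the mean to within about $b/\sqrt n$.

The targets are defined in Section~\ref{s:family}. The information in a query
is bounded in Section~\ref{s:info}, the effect of $\mu$ on the target is
computed in Section~\ref{s:effect}, and the two are combined in
Section~\ref{s:proof}.

\subsection{Extensions and applications}

{\em Gibbs samplers. } A full conditional distribution is not a local object,
and neither is the one-step expectation $PG$ of a Gibbs sampler. Our
{\em second result}, Theorem~2 in Section~\ref{s:ext}, allows each query to
return all $d$ single-co-ordinate full conditionals exactly. In dimension
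polynomial in $\kappa$ and $\log(1/\eps)$, the mean of a linear function still
requires $\sqrt\kappa/\eps^2$ queries, up to logarithms.

\medskip\noindent
{\em Training. } Also in Section~\ref{s:ext}, Theorem~1 is restated as a bound
on the mean squared error of a run of given length. We deduce that the cost of
conditioning cannot be moved to a training stage of polynomial length, either
for estimation or for the generation of many independent samples.

\bigskip

We end this introduction with an account of earlier lower bounds. The closest
result is due to \citet{GLL}, who showed that the normalizing constant of a
smooth, strongly log-concave density requires $d^{1-o(1)}/\eps^{2-o(1)}$
queries. Their argument uses small bumps in the tradition of
\citet{bakhvalov}, and their bound does not grow with $\kappa$. As they do, we
take products of independent blocks to obtain the dependence on $d$.

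For sampling, \citet{CDLLN} proved that one draw from a Gaussian target
requires about $\min\{d,\sqrt\kappa\log d\}$ gradient queries. A Gaussian is
identified by $d+1$ gradients, so Gaussian examples cannot give a cost that is
paid repeatedly over a long run. Recently \citet{ZS} proved that the cost of
one sample at constant condition number grows faster than any power of
$\log d$. Lower bounds for oracles that are noisy by assumption are given by
\citet{CCDR}; in this work the oracle is exact. For convex bodies, \citet{RV}
showed that computing the volume to constant accuracy takes nearly $d^2$
queries. We know of no earlier lower bound for means or normalizing constants
of log-concave targets, with exact queries, in which a power of $\kappa$
multiplies $\eps^{-2}$.

The ingredients of (\ref{eq:idea}) have a long history. Maxima of linear
functions are the classical hard instances of convex optimization \citep{NY},
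and their local smoothing by infimal convolution is due to \citet{GN}.
Polytopes with many random facets were used by \citet{nazarov} in the study of
Gaussian perimeter, and by \citet{CDNSW} to prove lower bounds for testing
convexity.

\section{Estimation from Local Queries}
\label{s:setting}

\subsection{The setting}

Let $\clV(d,\kappa)$ denote the class of continuously differentiable
potentials $V:\RL^d\to\RL$ such that $V(x)-|x|^2/2$ is convex, $\nabla V$ is
$\kappa$-Lipschitz, $V(0)=0$ and $\nabla V(0)=0$. Here $|\cdot|$ is the
Euclidean norm. For $V\in\clV(d,\kappa)$ write
$$Z_V=\int e^{-V(x)}dx,\qquad \pi_V(dx)=Z_V^{-1}e^{-V(x)}dx,\qquad
m_V=\int x\,\pi_V(dx).$$

A {\em local query} at $x$ returns information that is the same for any two
potentials which agree on a neighborhood of $x$. An {\em algorithm with $n$
queries} makes at most $n$ local queries and then returns an estimate. Each
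choice it makes may depend measurably on the earlier answers, on auxiliary
randomness, and on $d$, $\kappa$ and $\eps$. We say that it {\em estimates a
quantity to accuracy $\eps$} if, for every $V\in\clV(d,\kappa)$, its error is
at most $\eps$ with probability at least $2/3$.

This model includes Metropolis-Hastings, Langevin and Hamiltonian samplers,
their adaptive, tempered and multilevel versions, and any post-processing of
their output. The letters $c$ and $C$ denote positive absolute constants,
whose values may change from line to line.

\subsection{The lower bound}

\noindent
{\bf Theorem 1. } {\em There are absolute constants $c,C,\eps_0>0$ with the
following property. Let $\kappa\geq2$ and $0<\eps\leq\eps_0$, write
$$L=\log(d/\eps),\qquad D=\min\{d,\sqrt\kappa\},$$
and suppose that $d\geq CL$. Consider an algorithm with $n$ queries on
$\clV(d,\kappa)$.
\begin{enumerate}
\item[{\bf (i)}] {\sc [One co-ordinate] } If it estimates the first
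co-ordinate of $m_V$ to accuracy $\eps$, then $n\geq cD/(\eps^2L^7)$.
\item[{\bf (ii)}] {\sc [Mean vector] } If it estimates $m_V$ to accuracy
$\eps$ in the Euclidean norm, then $n\geq c\,dD/(\eps^2L^7)$.
\item[{\bf (iii)}] {\sc [Normalizing constant] } If it estimates $\log Z_V$ to
accuracy $\eps$, then $n\geq c\,dD/(\eps^2L^7)$.
\end{enumerate}
When $\kappa\geq L^3$, the factor $L^7$ can be replaced by $L^{5/2}$ in all
three statements.}

\medskip

Some condition on the dimension is necessary, since in fixed dimension
randomized quadrature converges faster than the Monte Carlo rate.

\subsection{Standard facts}

The proofs use the following results.

First, a distribution with a $1$-strongly convex potential has covariance
matrix at most $I$ \citep{BL}. Its one-dimensional marginals are log-concave,
so their third absolute central moments are at most $C$.

Second, if $\gamma$ is Gaussian with identity covariance, then the quadratic
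Wasserstein distance and the relative entropy satisfy
${\cal W}_2(\pi,\gamma)^2\leq2\,{\rm KL}(\pi\|\gamma)$ for every $\pi$
\citep{talagrand}.

Third, a bounded functional $\Phi$ of a Poisson process $\eta$ with finite,
non-atomic intensity measure $\Lambda$ satisfies the Poincar\'e inequality
\begin{equation}
\VAR\,\Phi(\eta)\leq E\int\big[\Phi(\eta\cup\{a\})-\Phi(\eta)\big]^2\Lambda(da);
\label{eq:poincare}
\end{equation}
see \citet[Theorem~18.7]{LP}.

Finally, the standard normal density $\phi$ and its tail function $Q$ satisfy
$\phi(t)/(2t)\leq Q(t)\leq\phi(t)/t$ for $t\geq1$. By Gaussian concentration
there is also an absolute constant $c_0>0$ such that the following holds for
all large $k$. If $|\xi|\leq\sqrt k/32$ and $X,X'$ are independent
$N(\xi,I_k)$ vectors, then each of the events
\begin{equation}
\{|X|\leq0.6\sqrt k\},\qquad\{|X|\geq1.5\sqrt k\},\qquad
\{\ip{X}{X'}>|X||X'|/2\}
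\label{eq:gauss}
\end{equation}
has probability at most $e^{-c_0k}$.

\section{A Family of Random Targets}
\label{s:family}

\subsection{The parameters}

Fix $d,\kappa,\eps$ as in Theorem~1, and let $A_1,A_2$ be sufficiently large
absolute constants. The constants $c,C$ in Propositions~1--4 and their proofs
do not depend on $A_1$ or $A_2$. Put
$$t=\sqrt{A_1L},\qquad k_0=\lceil A_2t^2\rceil,\qquad
k=\max\Big\{k_0,\;\min\big\{d,\lfloor\sqrt\kappa/t\rfloor\big\}\Big\}.$$
The assumption $d\geq CL$ guarantees that $k\leq d$. The targets will be
products of blocks of dimension $k$. With $\alpha=\min\{c_0/4,2^{-17}\}$,
define
$$R=2\sqrt k,\qquad B=\frac{t\sqrt k}{4},\qquad K=kt^2,\qquad
M=\frac{K}{Q(t)},$$
$$\omega=\frac1{Kt^2},\qquad w=\omega B,\qquad\rho=\frac{w}{4R},$$
$$b=\min\Big\{\frac{\alpha\sqrt k}{8t},\;\frac{(\kappa-1)w}{4R^2}\Big\},
\qquad\delta=\frac{b}{\kappa-1}.$$
Roughly, $M$ is the number of random vectors, $R$ bounds their length, and
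$\delta$ is the amount of smoothing. A query will see only the vectors that
come within $w$ of the maximum. Note that $\delta\leq b$ and
$\delta R\leq\rho\leq1$.

We take $A_2$ so large that $c_0k\geq8t^2$ and $t^2\leq k$. Since
$k\leq e^{t^2/A_1}$, we can take $A_1$ so large that $M\leq e^{0.6t^2}$, and
that each of the finitely many error terms of the form $Ck^Ce^{-t^2/10}$
appearing below is at most
$$\nu:=e^{-t^2/20}\leq(\eps/d)^4.$$

The strength of the lower bound is determined by $b$. Substituting the
definitions,
$$b^2=\frac{k}{t^2}\,\min\Big\{\frac\alpha8,\frac{\kappa-1}{64k^2t^2}\Big\}^2.$$
If $k\leq\sqrt\kappa/t$, then $k\geq D/(2t)$ and
$b^2\geq ck/t^2\geq cD/t^3$. Otherwise $k=k_0$ and $\sqrt\kappa\leq Ct^3$,
while $b^2\geq c\min\{1,\kappa^2/t^{12}\}$. In both cases,
\begin{equation}
\frac{b^2}{t^2}\geq\frac{cD}{L^7}
\qquad\mbox{and}\qquad b^2\geq\frac{ck}{L^7},
\label{eq:b}
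\end{equation}
and the first inequality holds with $L^{5/2}$ in place of $L^7$ when
$\kappa\geq L^3$.

\subsection{The construction}

Let
$$\clA=\{a\in\RL^k:\;|a|\leq R,\;\max_i|a_i|\leq4t\}.$$
Let $\xi$ be either $0$ or $(\sqrt k/32)e_1$, where $e_1$ is the first basis
vector, and write $\gamma$ for the $N(\xi,I_k)$ distribution. The first choice
of $\xi$ will be used for means and the second for normalizing constants.

\begin{center}
\fbox{\parbox{0.9\textwidth}{
\begin{center}{\sc Construction of One Block}\end{center}
$(i)$ Given a hidden vector $\mu\in\RL^k$ with $|\mu|\leq1/(8t)$, let
$\Lambda_\mu$ be $M$ times the $N(\mu,I_k)$ distribution, restricted to
$\clA$.

\smallskip
$(ii)$ Draw a Poisson process $\eta\subset\clA$ with intensity $\Lambda_\mu$.

\smallskip
$(iii)$ Form the convex function
$$h(x)=\max\Big\{B,\;t|x|,\;\max_{a\in\eta}\ip{a}{x}\Big\}.$$

$(iv)$ Smooth it and add a quadratic:
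$$W(x)=b\,\min_y\Big\{h(y)+\frac{|x-y|^2}{2\delta}\Big\},\qquad
U(x)=\frac{|x-\xi|^2}{2}+W(x).$$
}}
\end{center}

The terms $B$ and $t|x|$ are almost never active on the bulk of the target.
Their purpose is to prevent queries at atypical points from revealing many new
vectors at once.

Write $\pi$ for the distribution with density proportional to $e^{-U}$, and
$m$ and $\Sigma$ for its mean and covariance matrix. Let
$Z=\int e^{-W}d\gamma$. All of these are functions of $\eta$, as is the set
$$H(x)=\{a\in\clA:\;\ip{a}{x}\geq h(x)-w\}.$$

\noindent
{\bf Proposition 1. } {\em For every finite set $\eta\subset\clA$:
\begin{enumerate}
\item[{\bf (i)}] {\sc [Regularity] } The function $x\mapsto U(x+\xi)-bB$
belongs to $\clV(k,\kappa)$. Moreover, $|\nabla W|\leq k$, $|m|\leq2k$ and
$|\log Z|\leq k^2$.
\item[{\bf (ii)}] {\sc [Locality] } Adding or removing points of
$\clA\setminus H(x)$ does not change $W$ on the ball of radius $\rho$ around
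$x$.
\item[{\bf (iii)}] {\sc [Comparison] } If $\eta$ has at most $2M$ points, then
$$\frac{d\pi}{d\gamma}\leq e^{\alpha k},\qquad|m-\xi|\leq\frac{\sqrt k}{256},
\qquad{\rm tr}\,\Sigma\geq0.99k.$$
\end{enumerate}}

\noindent
{\sc Proof. } The function $h$ is convex and $R$-Lipschitz, and $W/b$ is its
Moreau envelope. Hence $W$ is convex, $bB\leq W\leq bh$, and $\nabla W$ is
Lipschitz with constant $b/\delta=\kappa-1$. Also $|\nabla W|\leq bR\leq k$,
and the minimum defining $W(x)$ is attained within distance $\delta R$ of $x$.

Both $t|\xi|$ and all the $\ip{a}{\xi}$ are at most $B/2$. So $h=B$ and $W=bB$
near $\xi$, which gives the first claim in~(i). Integration by parts gives
$m-\xi=-\int\nabla W\,d\pi$, so $|m|\leq2k$. By Jensen's inequality,
\begin{equation}
0\leq-\log Z\leq b\int h\,d\gamma,
\label{eq:jensen}
\end{equation}
and the right-hand side is at most $k^2$ because $h(x)\leq B+R|x|$.

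For (ii), let $a\in\clA\setminus H(x)$ and $|y-x|\leq2\rho=w/(2R)$. Then
$$\ip{a}{y}<h(x)-w/2\leq h(y).$$
So such points have no effect on $h$ within distance $2\rho$ of $x$. Since
$\delta R\leq\rho$, they have no effect on $W$ within distance $\rho$.

For (iii), the usual bound on the expected maximum of Gaussian variables gives
$$\int h\,d\gamma\leq B+t(\sqrt k+|\xi|)+4t|\xi|+R\sqrt{2\log(2M+1)}
\leq8t\sqrt k.$$
By (\ref{eq:jensen}), $-\log Z\leq\alpha k$. Since $W\geq0$, the bound on the
density follows. Therefore ${\rm KL}(\pi\|\gamma)\leq\alpha k$ and
${\cal W}_2(\pi,\gamma)\leq\sqrt k/256$. This distance bounds both $|m-\xi|$
and $\sqrt k-\sqrt{{\rm tr}\,\Sigma}$.
\qed

A target on $\RL^d$ is assembled from $J\leq d/k$ independent blocks, each
with its own hidden vector. Its potential is the sum of the $J$ potentials of
Proposition~1~(i), on disjoint sets of co-ordinates, plus $x_i^2/2$ for each
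remaining co-ordinate. This potential always belongs to $\clV(d,\kappa)$.

\section{The Information in a Query}
\label{s:info}

Fix an algorithm with $n$ queries and run it on a random target of this kind.
The distribution of its output depends on the $J$ hidden vectors. The next
result says that the dependence is about as weak as if the algorithm had seen
only $n$ independent draws from $N(\mu,I_k)$ in each block.

\medskip\noindent
{\bf Proposition 2. } {\em Suppose two choices of the hidden vectors differ
only in the sign of one co-ordinate in one block, and that this co-ordinate
has absolute value $s$. Then the relative entropy between the two output
distributions is at most $Cnt^2s^2$. If they differ in this way in each of the
$J$ blocks, it is at most $CnJt^2s^2$.}

\medskip\noindent
{\sc Proof. } We describe a more informative oracle, which treats each block
separately. Suppose the query corresponds to the point $x\in\RL^k$ in a given
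block. Let $h_*=\max\{B,t|x|\}$, and consider the slabs
$$S_j=\{a\in\clA:\;h_*+(j-1)w\leq\ip{a}{x}<h_*+jw\},\qquad j\geq0.$$
Only finitely many are nonempty. The oracle inspects them in decreasing order
of $j$, revealing the points of $\eta$ in each. It stops one slab after the
first slab that contains a point of $\eta$, or after $S_0$, whichever comes
first. At that stage $h(x)$ and $\eta\cap H(x)$ are known. By
Proposition~1~(ii), so is $W$ on the ball of radius $\rho$ around $x$. It
therefore suffices to bound the relative entropy for the transcript of this
oracle.

The first step is to show that every slab has bounded intensity. We may assume
$x\neq0$. Let $r|x|$ be the lower edge of $S_j$. Since $w=\omega B$, we have
$r|x|\geq(1-\omega)h_*$. Hence $r\geq(1-\omega)t\geq t-1/t$, and the width
$w/|x|$ of the slab is at most $2\omega r$. As $|\mu|\leq1/t$ and
$r\phi(r-1/t)$ is decreasing on this range,
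\begin{equation}
\Lambda_\mu(S_j)\leq2M\omega r\,\phi(r-1/t)\leq CM\omega t\,\phi(t)
\leq C\omega Kt^2=C.
\label{eq:slab}
\end{equation}

The second step is to bound the total intensity explored. List the inspections
in the given block in order. Let $T_i$ be the part of the $i$th inspected slab
that has not been inspected before, and let $\lambda_i=\Lambda_\mu(T_i)$. The
set $T_i$ is determined by the past and is disjoint from everything inspected
earlier. So, conditionally on the past, $\eta\cap T_i$ is a Poisson process
with intensity $\Lambda_\mu$ on $T_i$. By (\ref{eq:slab}), it is nonempty with
conditional probability $1-e^{-\lambda_i}\geq c\lambda_i$. But in each query
at most two of the inspected slabs contain a point of $\eta$. Consequently,
\begin{equation}
E\sum_i\lambda_i\leq Cn.
\label{eq:wald}
\end{equation}

Finally, let $\mu'$ be obtained from $\mu$ by changing the sign of its $l$th
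co-ordinate, where $|\mu_l|=s$. On $\clA$, the function
$u=\log(d\Lambda_\mu/d\Lambda_{\mu'})$ equals $2\mu_la_l$, so
$|u|\leq8ts\leq1$. The relative entropy between the two Poisson processes on
$T_i$ is
$$\int_{T_i}(e^{-u}-1+u)\,d\Lambda_\mu\leq64t^2s^2\lambda_i.$$
Blocks whose hidden vector is unchanged contribute nothing. Both claims now
follow from the chain rule for relative entropy and (\ref{eq:wald}).
\qed

An algorithm can certainly find points at which many known vectors tie for the
maximum. The proof only limits the rate at which {\em new} vectors are found.
We also note, for later use, that Proposition~2 remains valid if each query
returns $V$ on a whole ball of radius $\rho$.

\section{The Effect of the Hidden Vector on the Target}
\label{s:effect}

We return to a single block, and write $E_\mu$ for expectation over $\eta$.
There are so many vectors that no single one has an appreciable effect on the
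target. As a result, the mean and the normalizing constant are essentially
deterministic functions of $\mu$.

\medskip\noindent
{\bf Proposition 3. } {\em If $|\mu|\leq1/(8t)$, then $\log Z$ and each
co-ordinate of $m$ have variance at most $\nu$.}

\medskip\noindent
{\sc Proof. } Let $\Phi$ be one of these functionals. Fix $\eta$ and
$a\in\clA$, and use primes for the quantities associated with
$\eta\cup\{a\}$. Then $W'\geq W$, and by Proposition~1~(ii) the two agree
outside the set $Y_a=\{x:a\in H(x)\}$. Put
$$p_a=\pi(Y_a),\qquad q_a=\int_{Y_a}(1+|x|)\,\pi(dx)\geq p_a.$$
If $p_a\leq1/2$, then $1-p_a\leq Z'/Z\leq1$, and
$$|m'-m|=\frac{Z}{Z'}\,\Big|\int(x-m)(e^{W-W'}-1)\,d\pi\Big|\leq Ckq_a.$$
If $p_a>1/2$, we use the bounds in Proposition~1~(i). In either case,
$|\Phi'-\Phi|\leq Ck^2q_a$. By (\ref{eq:poincare}) and Fubini's theorem,
\begin{equation}
\VAR\,\Phi\leq Ck^4\,E_\mu\iint(1+|x|)(1+|x'|)\,
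\Lambda_\mu\big(H(x)\cap H(x')\big)\,\pi(dx)\pi(dx').
\label{eq:overlap}
\end{equation}

Write $u=x/|x|$ and $u'=x'/|x'|$. Since $h(x)-w\geq(1-\omega)t|x|$, every
$a\in H(x)$ satisfies $\ip{a}{u}\geq t-1/t$. Therefore
$$\Lambda_\mu(H(x))\leq MQ(t-2/t)\leq CK.$$
If $\ip{u}{u'}\leq1/2$, then $|u+u'|\leq\sqrt3$, while every point of
$H(x)\cap H(x')$ satisfies $\ip{a}{u+u'}\geq2(t-1/t)$. Since $2/\sqrt3>1.1$
and $t$ is large, for such pairs
$$\Lambda_\mu\big(H(x)\cap H(x')\big)\leq MQ(1.1t)\leq CKe^{-t^2/10}.$$

If $\eta$ has at most $2M$ points, then by Proposition~1~(iii) and
(\ref{eq:gauss}) the remaining pairs have probability at most
$e^{2\alpha k-c_0k}\leq e^{-4t^2}$ under $\pi\times\pi$. The probability that
$\eta$ has more than $2M$ points is at most $e^{-M/3}\leq e^{-t^2}$. Also,
$\int(1+|x|)^2d\pi\leq Ck^2$ for every $\eta$. Substituting these bounds in
(\ref{eq:overlap}) and using the Cauchy-Schwarz inequality gives
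$\VAR\,\Phi\leq Ck^6Ke^{-t^2/10}\leq\nu$.
\qed

It remains to identify the expectations. In the next statement, $O(\cdot)$
refers to the Euclidean norm and hides an absolute constant.

\medskip\noindent
{\bf Proposition 4. } {\em Suppose $|\mu|\leq1/(8t)$ and $b|\mu|\leq1/2$.
\begin{enumerate}
\item[{\bf (i)}] If $\xi=0$, then there is a number $\beta\in[b/2,b]$, not
depending on $\mu$, such that
$$E_\mu m=-\beta\mu+O(b^2|\mu|^2+\nu).$$
\item[{\bf (ii)}] If $\xi=(\sqrt k/32)e_1$ and $\mu=se_1$ with $s>0$, then
$$E_{-\mu}\log Z-E_\mu\log Z\geq\frac{bs\sqrt k}{32}-C(b^2s^2+\nu).$$
\end{enumerate}}

\noindent
{\sc Proof. } Let $\zeta$ be a Poisson process on $\RL^k$ whose intensity is
$M$ times the standard Gaussian distribution. The processes $\zeta\cap\clA$
and $(\zeta+\mu)\cap\clA$ have intensities $\Lambda_0$ and $\Lambda_\mu$. We
mark the associated quantities by the subscripts $0$ and $\mu$. Let
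$g(x)=\max_{a\in\zeta}\ip{a}{x}$, and let $\cal G$ be the event that:
\begin{enumerate}
\item[(a)] $\zeta$ has at most $2M$ points;
\item[(b)] every $a\in\zeta$ has $|a|\leq1.5\sqrt k$ and $\max_i|a_i|\leq3t$;
\item[(c)] $g(u)\geq t+1/t$ for every unit vector $u$.
\end{enumerate}
Condition (a) fails with probability at most $e^{-M/3}$, and (b) fails with
probability at most $M(e^{-c_0k}+2ke^{-9t^2/2})$. For (c), take a net of the
unit sphere with mesh $1/(Rt)$ and at most $(3Rt)^k\leq(6k)^k$ points. Given
(b), it suffices that $g\geq t+2/t$ on the net. At each point of the net this
fails with probability
$$\exp\{-MQ(t+2/t)\}\leq e^{-ckt^2}.$$
Since $t^2\geq A_1\log k$, a union bound shows that $\cal G$ has probability
at least $1-Ce^{-t^2}$.

Suppose $\cal G$ occurs. Then $\zeta$ and $\zeta+\mu$ both lie in $\clA$. For
$|y|\geq\sqrt k/4$, both $g(y)$ and $g(y)+\ip{\mu}{y}$ are at least
$t|y|\geq B$, so
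$$h_0(y)=g(y)\qquad\mbox{and}\qquad h_\mu(y)=g(y)+\ip{\mu}{y}.$$
The minima defining $W_0$ and $W_\mu$ are attained within distance
$\delta R\leq1$. Completing the square therefore gives, for
$|x|\geq\sqrt k/2$,
$$W_\mu(x+\delta\mu)=W_0(x)+b\ip{\mu}{x}+b\delta|\mu|^2/2.$$
Put $\theta=(b+\delta)\mu$, so that $|\theta|\leq2b|\mu|\leq1$. On the same
region,
\begin{equation}
U_\mu(x+\delta\mu)=U_0(x)+\ip{\theta}{x}-\delta\ip{\mu}{\xi}
+\delta(b+\delta)|\mu|^2/2.
\label{eq:tilt}
\end{equation}

Thus, outside the ball of radius $\sqrt k/2$, the translate of $\pi_\mu$ by
$-\delta\mu$ is proportional to the tilted distribution
$\pi_0^\theta\propto e^{-\ip{\theta}{x}}\pi_0$. Both give this ball
probability at most $e^{-c_0k/2}$. For the translate, this follows from
Proposition~1~(iii) and (\ref{eq:gauss}). For $\pi_0^\theta$ we use in
addition that, by Jensen's inequality,
$d\pi_0^\theta/d\pi_0\leq e^{|x|+|m_0|}\leq e^{\sqrt k}$ on the ball. So the
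means and normalizing constants may be compared as if (\ref{eq:tilt}) held
everywhere, with an error of at most $Cke^{-c_0k/2}\leq\nu$.

Every tilt of $\pi_0$ has a $1$-strongly convex potential, and so its second
and third central moments in unit directions are bounded. A Taylor expansion
of the log-moment generating function of $\pi_0$, and of its gradient, now
gives on $\cal G$,
\begin{eqnarray}
m_\mu&=&m_0+\delta\mu-\Sigma_0\theta+O(b^2|\mu|^2+\nu),
\label{eq:mean}\\
\log Z_\mu&=&\log Z_0+\delta\ip{\mu}{\xi}-\ip{\theta}{m_0}+O(b^2|\mu|^2+\nu).
\label{eq:logZ}
\end{eqnarray}
All the terms displayed are bounded by $Ck^2$, whether or not $\cal G$ occurs.
So both relations remain valid after taking expectations.

If $\xi=0$, the law of the target at $\mu=0$ is invariant under permutations
and sign changes of the co-ordinates. Hence $E_0m=0$ and $E_0\Sigma=vI$ for
some $v\leq1$, and Proposition~1~(iii) shows that $v\geq3/4$. Part~(i) follows
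from (\ref{eq:mean}), with $\beta=v(b+\delta)-\delta$. This lies in $[b/2,b]$
because $\delta\leq b$.

If $\xi=(\sqrt k/32)e_1$, then Proposition~1 shows that
$E_0\ip{e_1}{m}\geq3|\xi|/4$. Therefore,
$$(b+\delta)E_0\ip{e_1}{m}-\delta|\xi|\geq b|\xi|/2.$$
Part~(ii) follows by applying (\ref{eq:logZ}) to $\mu$ and to $-\mu$.
\qed

\section{Proof of the Lower Bound}
\label{s:proof}

In each part of Theorem~1, the hidden vectors are chosen just large enough for
an accurate estimate to reveal their signs. By Proposition~3, Chebyshev's
inequality and the bound $\nu\leq(\eps/d)^4$, the following holds with
probability at least $0.99$: the mean vector of the assembled target and the
logarithm of its normalizing constant are both within $\eps/2$ of their
expectations. So, with probability at least $0.65$, this happens and the
algorithm is also accurate. We refer to this event as {\em success}.

\medskip\noindent
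{\sc Proof of Theorem 1. }
(i) Take $J=1$, $\xi=0$ and $\mu=\pm se_1$, where $s=8\eps/b$. Suppose first
that $s\leq1/(8t)$. By Proposition~4~(i), the first co-ordinate of $E_\mu m$
is $\mp\beta s+O(\eps^2)$, and $\beta s\geq4\eps$. So, on success, the sign of
the output identifies the sign of $\mu$. The two output distributions must
then be at total variation distance at least $0.3$. Pinsker's inequality and
Proposition~2 give
\begin{equation}
n\geq\frac{c}{t^2s^2}\geq\frac{cb^2}{t^2\eps^2}.
\label{eq:scalar}
\end{equation}

If $s>1/(8t)$, then $b^2/(t^2\eps^2)\leq C$, and it suffices to show that
$n\geq1$. Consider the two potentials
$\frac12|x|^2+\frac12\max\{\pm x_1,0\}^2$ in $\clV(d,2)$. The first
co-ordinates of their means differ by an absolute constant, so at least one
query is needed when $\eps_0$ is small. In both cases, the claim follows from
(\ref{eq:b}).

(ii) Take $J=\lfloor d/k\rfloor$, so that $Jk\geq d/2$, and take $\xi=0$.
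Choose the $Jk$ hidden co-ordinates independently and uniformly from
$\{-s,s\}$, where
$$s=\frac{100\eps}{b\sqrt{Jk}}.$$
In each block $b|\mu|=100\eps/\sqrt J\leq1/2$. By (\ref{eq:b}), we also have
$$t^2|\mu|^2\leq C\eps^2L^8/d\leq C(\log d)^8/d,$$
which is at most $1/64$ because $d$ is large. So Proposition~4~(i) applies.
Its error terms, over all $J$ blocks, have total norm $O(\eps^2)$.

Hence, on success, the relevant $Jk$ co-ordinates of the output are within
Euclidean distance $2\eps$ of $-\beta$ times the vector of hidden
co-ordinates. Guess each hidden sign from the corresponding co-ordinate of the
output. On success, the number of wrong guesses is at most
$$\frac{(2\eps)^2}{(\beta s)^2}\leq0.01Jk.$$
The expected fraction of wrong guesses is therefore at most $0.36$. As in
Assouad's lemma, some co-ordinate is guessed wrongly with probability at most
$0.36$, and this remains true for some fixed value of the other signs. This
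yields two sign patterns that differ in one place and whose output
distributions are at total variation distance at least $0.28$. By
Proposition~2,
$$n\geq\frac{c}{t^2s^2}\geq\frac{c\,db^2}{t^2\eps^2}.$$

(iii) Take $J=\lfloor d/k\rfloor$ and $\xi=(\sqrt k/32)e_1$. Use the same
hidden vector $\pm se_1$ in every block, where
$$s=\frac{256\eps}{bJ\sqrt k}.$$
This vector is shorter than those used in~(ii), so Proposition~4~(ii) applies.
Up to a known constant, $\log Z_V$ is the sum of the values of $\log Z$ over
the blocks. Its expectations under the two hypotheses therefore differ by at
least
$$\frac{Jbs\sqrt k}{32}-O(\eps^2)=8\eps-O(\eps^2)\geq4\eps.$$
On success, the output identifies the hypothesis. The second statement of
Proposition~2 then gives
$$n\geq\frac{c}{Jt^2s^2}\geq\frac{c\,db^2}{t^2\eps^2}.$$
Parts (ii) and (iii) now follow from (\ref{eq:b}).
\qed

\section{Extensions and Consequences}
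\label{s:ext}

\subsection{Gibbs samplers with control variates}

A {\em Gibbs query} at $x$ returns the answer to a local query, together with
the restriction of $V$ to each of the $d$ co-ordinate lines through $x$. This
determines all the single-co-ordinate full conditionals at $x$. One such query
is enough to carry out a step of the Gibbs sampler, with any scan order, and
also to compute $PG(x)$ exactly for any number of known functions $G$.

\medskip\noindent
{\bf Theorem 2. } {\em There are absolute constants $c,C,\eps_0>0$ with the
following property. Let $\kappa\geq6$ and $0<\eps\leq\eps_0$, write
$\ell=\log(\kappa/\eps)$, and suppose that $d\geq C(\sqrt\kappa+\ell)^{11}$.
Then there is a unit vector $e$, known to the algorithm, such that estimating
$\ip{e}{m_V}$ to accuracy $\eps$ on $\clV(d,\kappa)$ requires at least
$c\sqrt\kappa/(\eps^2\ell^7)$ Gibbs queries.}

\medskip

The proof is given in the appendix. It spreads each co-ordinate of a block
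over many co-ordinates, so that an entire co-ordinate line is mapped into a
ball of radius $\rho$.

Theorem~2 may be compared with the Gaussian result of \citet{DK}, which
concerns the same sampler and the same kind of statistic. There, a fixed set
of control variates removes the term of order $1/n$ from the variance. On
$\clV(d,\kappa)$, in the stated range of dimensions, no rule for choosing
basis functions and coefficients can even remove the dependence of the
worst-case cost on $\kappa$.

\subsection{Long runs and training}

We return to local queries. The first corollary expresses Theorem~1 in terms
of the length of the run.

\medskip\noindent
{\bf Corollary 1. } {\em Let $\kappa\geq2$, $d\geq C$ and
$D\leq n\leq e^{cd}$. For any estimator of the first co-ordinate of $m_V$
based on $n$ local queries, there is a $V\in\clV(d,\kappa)$ for which its mean
squared error is at least $cD/(n\log^7(dn))$.}

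\medskip\noindent
{\sc Proof. } Take $\eps^2=c'D/(n\log^7(dn))$, with $c'$ a small enough
constant. By Theorem~1~(i), for some $V$ the error exceeds $\eps$ with
probability greater than $1/3$.
\qed

The second rules out the additive cost discussed in the Introduction. It does
so even if the training stage is allowed to grow with the accuracy.

\medskip\noindent
{\bf Corollary 2. } {\em Let $p\geq1$ and $0<\sigma<1/2$. No algorithm
estimates the first co-ordinate of $m_V$ to accuracy $\eps$ on
$\clV(d,\kappa)$, for all $d$, $\kappa$ and $\eps$, using
$$O\Big((d\kappa)^p\,\eps^{-2+\sigma}
+\kappa^{1/2-\sigma}\,\eps^{-2}\log^p(d\kappa/\eps)\Big)$$
local queries.}

\medskip\noindent
{\sc Proof. } Take $d=\lceil\sqrt\kappa\rceil$ and $\eps=\kappa^{-2p/\sigma}$
in Theorem~1~(i), and let $\kappa\to\infty$.
\qed

The last corollary shows that the cost of sampling cannot be shared among many
samples.

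\medskip\noindent
{\bf Corollary 3. } {\em Let $\kappa\geq2$, $r\geq C$ and $d\geq C\log(dr)$.
Suppose that, for every $V\in\clV(d,\kappa)$, an algorithm with $n$ local
queries returns $r$ points whose joint law is within total variation distance
$1/10$ of that of $r$ independent draws from $\pi_V$. Then
$n\geq c\,rD/\log^7(dr)$.}

\medskip\noindent
{\sc Proof. } The first co-ordinate has variance at most one under $\pi_V$.
So the average of the first co-ordinates of the $r$ points has error greater
than $3/\sqrt r$ with probability at most $1/9+1/10<1/3$. Apply Theorem~1~(i)
with $\eps=3/\sqrt r$.
\qed

\section{Concluding Remarks and Further Extensions}
\label{s:conclude}

{\em Summary of results. } For smooth, strongly log-concave targets with
$\kappa\geq2$ and $d\geq C\log(d/\eps)$, the worst-case cost of estimating a
mean from local queries is at least $\min\{d,\sqrt\kappa\}/\eps^2$, up to
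logarithms. The mean vector and the normalizing constant cost a further factor
of $d$. These bounds come from the slow rate at which any algorithm can
discover the facets of a random polytope.

\medskip\noindent
{\em Applicability. } The bounds concern the worst case over
$\clV(d,\kappa)$, and the hard targets depend on $\eps$. They are consistent
with large gains on particular posteriors. They are also consistent with
convergence faster than $n^{-1/2}$ once $n$ is exponentially large in $d$.
What they show is that a guarantee of such gains must use more than convexity
and a bound on the Hessian. It could use, for instance, closeness to a
Gaussian, higher-order smoothness, or the explicit form of the model.

\medskip\noindent
{\em Further extensions. } We have not proved matching upper bounds, and we
have not tried to optimize the powers of the logarithm or the exponent $11$ in
Theorem~2. That theorem also leaves open the case of Gibbs samplers that
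update large blocks. Finally, the hard targets have large higher derivatives.
It would be interesting to know which bounds on these derivatives allow the
costs of conditioning and of accuracy to be separated.

\appendix
\section*{Appendix: Proof of Theorem~2}

Apply the construction of Section~\ref{s:family} with condition number
$\kappa'=\kappa/3$, accuracy $2\eps$, and dimension
$d_0=\lceil C(\sqrt\kappa+\ell)\rceil$. The corresponding value of $L$ is at
most $C\ell$, and the hypotheses of Theorem~1 hold. Take the single block used
in the proof of Theorem~1~(i), so that $\xi=0$. Since $t^2\leq k$ and $k$ is
large,
$$\rho=\frac1{32kt^3}\geq k^{-3}.$$

Let $N=k^{10}$. Choose a smooth function $\chi:\RL\to[-2k,2k]$ with
$\chi(u)=u$ for $|u|\leq k$, and with $|\chi'|\leq1$ and $|\chi''|\leq1$. For
$z=(z_{ij})\in\RL^{kN}$, define
$$T(z)_i=\frac1{\sqrt N}\sum_{j=1}^N\chi(z_{ij}),\quad1\leq i\leq k,
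\qquad\widetilde V(z)=\frac{|z|^2}2+W(T(z))-bB.$$
Let $e$ be the unit vector with $\ip{e}{z}=N^{-1/2}\sum_jz_{1j}$.

The Jacobian of $T$ has norm at most one. The second derivatives of $T$
contribute to the Hessian of $\widetilde V$ a diagonal matrix of norm at most
$\sup|\nabla W|/\sqrt N\leq k^{-4}$. So, in the sense of distributions,
$$(1-k^{-4})I\leq\nabla^2\widetilde V\leq(\kappa'+k^{-4})I.$$
It follows that $V(z)=\widetilde V(\sqrt2z)$ belongs to
$\clV(k^{11},\kappa)$. Since $k\leq d_0$, we may add independent Gaussian
co-ordinates to reach dimension $d$.

Changing one co-ordinate of $z$, by any amount, moves $T(z)$ by at most
$4k/\sqrt N<\rho$. So a Gibbs query for $V$ can be answered from the values of
$W$ on a single ball of radius $\rho$. As noted at the end of
Section~\ref{s:info}, Proposition~2 applies to such queries.

It remains to compare the means. If $\chi$ is replaced by the identity, then
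$T$ is linear with orthonormal rows, and $T(z)$ has exactly the law $\pi$ of
the block. In that case $\ip{e}{z}$ has mean $m_1$, the first co-ordinate of
$m$. The potential obtained in this way agrees with $\widetilde V$ on the cube
$[-k,k]^{kN}$.

For both potentials, the non-quadratic part is $1$-Lipschitz in each
co-ordinate, so every full conditional density is at most $C\phi(u)e^{|u|}$.
Under either distribution, therefore, the complement of the cube has
probability at most $Ck^{11}e^{-k^2/4}$, and $\ip{e}{z}$ has second moment at
most $CN$. By the Cauchy-Schwarz inequality,
$$\big|\sqrt2\,\ip{e}{m_V}-m_1\big|\leq Ck^{11}e^{-k^2/8}\leq\eps/2.$$

An estimate of $\ip{e}{m_V}$ to accuracy $\eps$ thus gives an estimate of
$m_1$ to accuracy $2\eps$. The proof of Theorem~1~(i) now applies without
change, with $D=\sqrt{\kappa'}$, and it gives
$n\geq c\sqrt\kappa/(\eps^2\ell^7)$.
\qed

\end{document}
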